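# A SHORT PROOF OF IDENTIFIABILITY FOR SUBSPACE CLUSTERING WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pimentel, Nowak and Balzano showed that generic $r$-dimensional subspaces of $\mathbb{R}^d$ can be identified from about $d^{r+1}$ partially observed vectors per subspace. Their argument combines nuclear norm minimization, the algebraic theory of matrix completion, and a validation step. We give a self-contained proof that needs none of these. It examines $r+1$ rows of the data at a time, and consists of a linear dependence test, a $2\times 2$ determinant and one binomial tail bound. The proof also removes the coherence parameter and the restriction on the number of subspaces, and lowers the required sampling probability from order $r\log^2(d)/d$ to $(r+1)/(de)$.

**Index Terms**— subspace clustering, missing data, identifiability

## 1. INTRODUCTION

Consider a $d\times N$ matrix $\mathbf{X}$, each of whose columns comes from one of several unknown $r$-dimensional subspaces. We see a random subset of its entries, and we are not told which subspace produced which column. The question is how many columns are needed to determine the subspaces.

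Eriksson, Balzano and Nowak [2] gave a guarantee that needs a number of columns super-polynomial in $d$. Pimentel, Nowak and Balzano [1] reduced this to about $d^{r+1}$ columns per subspace for generic data. They produce candidate subspaces by completing $d\times d$ submatrices, using the theorems of Recht [3] and of Király and Tomioka [4], and then test the candidates on connected families of held-out columns. Pimentel-Alarcón and Nowak [5] later obtained $O(rd)$ columns per subspace through a theory of deterministic sampling patterns. We do not recover that sharper count. Our contribution is an elementary proof of the full theorem of [1], with no matrix completion and no combinatorics of sampling patterns.

Our ingredients have precedents. Detecting a subspace through $r+1$ dependent points is the RANSAC test; see [6]. Assembling a single subspace from its projections onto $r+1$ coordinates is the subject of [7], and the two ideas are combined for robust PCA in [8]. Closest to our Lemma 2 is [9], which characterizes the sampling patterns that force vectors fitted by one subspace to have a common source. Lemma 2 corresponds to the case of three patterns in $r+2$ rows. What we add is the observation that this small case is enough for the theorem of [1], and that it comes down to comparing two monomials. No result from these papers is used below.

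## 2. KEY ASSUMPTIONS AND MAIN RESULTS

We work in the model of [1].

**A1.** The columns of $\mathbf{X}$ are independent generic vectors from a family $\mathcal{S}=\{S_k\}$ of at most $K$ generic subspaces of $\mathbb{R}^d$, all of dimension $r$, where $1\le r<d$.

**A2.** Each column comes from $S_k$ with probability $\rho_k\ge\rho_*>0$.

**A3.** Each entry is revealed with probability $p$, independently of everything else. We write $\Omega$ for the revealed positions and $\mathbf{X}_\Omega$ for the observed data.

We use genericity only through two properties.

- **(a)** The tuple of subspaces almost surely (a.s.) avoids any given null set in the product of Grassmannians.
- **(b)** A column drawn from $S_k$ a.s. avoids any given proper subspace of $S_k$.

Property (a) is the usual meaning of a generic family; Lemma 9 of [1] likewise needs the subspaces to be generic relative to one another. Property (b) follows from Definition 1 of [1], under which $r$ independent columns from $S_k$ have rank $r$ a.s.

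**Theorem 1.** *Assume **A1**–**A3**. Fix $0<\epsilon<1$ and put*

$$B=\left(\frac{de}{r+1}\right)^{r+1},\qquad M=B\log\frac{8KB}{\epsilon}.$$

*If*

$$N\ge\frac{4M}{\rho_*}\qquad\text{and}\qquad p\ge\frac{r+1}{de},$$

*then $\mathbf{X}_\Omega$ determines $\mathcal{S}$ with probability at least $1-\epsilon$. Specifically, with that probability $\mathcal{S}$ equals the family $\hat{\mathcal{S}}$ of Definition 1 below, which depends only on $\mathbf{X}_\Omega$ and $r$.*

Theorem 1 of [1] has the same $M$ and assumes

$$K\le\frac{\epsilon}{6}e^{d/4},\qquad N\ge\frac{2d+4M}{\rho_*},\qquad p\ge\frac{128\,\mu_1^2\,r\,\beta_0\log^2(2d)}{d},$$

where $\beta_0\ge1$ and $\mu_1\ge 1$ is a coherence parameter.¹ Such a $p$ is at least $128r/d$, so the statement above contains that theorem.

## 3. PROOFS OF MAIN RESULTS

A *window* is a set $\omega$ of $r+1$ rows. A column *covers* $\omega$ if all its entries in $\omega$ are revealed. For a vector $x$ or a subspace $T$, we write $x_\omega$ and $T_\omega$ for the projections onto the coordinates in $\omega$.

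**Definition 1.** *A subspace $T$ **passes** the window $\omega$ if at least $r+1$ columns $x$ cover $\omega$ and satisfy $x_\omega\in T_\omega$. We denote by $\hat{\mathcal{S}}$ the family of $r$-dimensional subspaces of $\mathbb{R}^d$ that pass every window.*

By (a), each $S_k$ is a.s. the column span of a matrix

$$U_k=\begin{bmatrix}I_r\\ A_k\end{bmatrix}.$$

The entries of the $A_k$ are the standard coordinates on the product of Grassmannians, so any given nonzero polynomial in them is a.s. nonzero. In particular, all $r\times r$ minors of $U_k$ are a.s. nonzero. Hence every projection $S_{k,\omega}$ has dimension $r$, and we call it a *true hyperplane* of the window $\omega$.

### 3.1. Intuition

Within one window, the columns that cover it form a data set with nothing missing. There, a hyperplane containing $r+1$ data points must be a true one (Lemma 1).

A false subspace might still imitate different true subspaces on different windows. Lemma 2 excludes this. For $r=1$ the reason is easy to see: a line that takes its ratio $x_2/x_1$ from one true line and its ratio $x_3/x_1$ from another has a ratio $x_3/x_2$ that belongs to no true line. Setting $r-1$ coordinates to zero reduces the general case to this one.

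It then remains to check that each true subspace has $r+1$ columns covering each window (Lemma 3).

### 3.2. Excluding False Subspaces

**Lemma 1** (One Window)**.** *Almost surely, whenever an $r$-dimensional subspace $T$ passes a window $\omega$, the projection $T_\omega$ is a true hyperplane.*

*Proof.* Condition on the subspaces and on which subspace produced each column. Take a window $\omega$, a column $x$ from $S_k$, and the span $V$ of the projections onto $\omega$ of $r$ other columns. If $V\neq S_{k,\omega}$, then $\{s\in S_k: s_\omega\in V\}$ is a proper subspace of $S_k$, because $\dim V\le r=\dim S_{k,\omega}$. Since $x$ is independent of $V$, (b) shows that a.s.

$$x_\omega\in V\ \Longrightarrow\ V=S_{k,\omega}.\tag{1}$$

There are finitely many choices of the window and the columns, so a.s. (1) holds for all of them.

If $T$ passes $\omega$, then $T_\omega$ contains $r+1$ projected columns and has dimension at most $r$. One of these vectors therefore lies in the span $V$ of the others. By (1), $S_{k,\omega}=V\subseteq T_\omega$ for some $k$, and comparing dimensions gives equality. □

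**Lemma 2** (Gluing)**.** *Almost surely, every $r$-dimensional subspace $T$ whose projection onto each window is a true hyperplane belongs to $\mathcal{S}$.*

*Proof.* Let $u^k$ be the first column of $U_k$. Almost surely,

$$u^k_i\,u^m_j\neq u^m_i\,u^\ell_j\qquad\text{for all } r<i<j\le d,\ \text{all } k\ne\ell,\ \text{and all } m.\tag{2}$$

Indeed, the two sides are monomials in the entries of the $A_k$, and they are the same monomial only if $k=m=\ell$.

For each $j>r$, choose $k(j)$ such that $T$ and $S_{k(j)}$ have the same projection onto $\{1,\dots,r,j\}$. Then coordinate $j$ is the same linear function of the first $r$ coordinates on $T$ as on $S_{k(j)}$. Since $\dim T=r$, it follows that $T$ is the column span of the matrix that has $I_r$ on top and takes each row $j>r$ from $U_{k(j)}$. If all the $k(j)$ are equal, then $T\in\mathcal{S}$.

Otherwise, pick $i<j$ with $k:=k(i)$ different from $\ell:=k(j)$. The first column $t$ of that matrix satisfies

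$$t_2=\dots=t_r=0,\qquad t_i=u^k_i,\qquad t_j=u^\ell_j.$$

On the window $\{2,\dots,r\}\cup\{i,j\}$, the vector $t$ agrees with a vector $s$ of some $S_m$. As $s_2=\dots=s_r=0$, this $s$ is a multiple of $u^m$. So $(u^k_i,u^\ell_j)$ is a multiple of $(u^m_i,u^m_j)$, contradicting (2). □

### 3.3. Probability of Covering Every Window

**Lemma 3** (Coverage)**.** *Under the hypotheses of Theorem 1, with probability at least $1-\epsilon^2/(64K)$, every window is covered by at least $r+1$ columns from every $S_k$.*

*Proof.* Fix $k$ and $\omega$. The number $Z$ of columns from $S_k$ that cover $\omega$ is binomial with parameters $N$ and $q=\rho_kp^{r+1}\ge\rho_*/B$. Hence $Nq\ge4\log(8KB/\epsilon)$, and Markov's inequality gives

$$\mathsf{P}(Z\le r)\le 2^r\,\mathsf{E}\big[2^{-Z}\big]=2^r\Big(1-\frac q2\Big)^N\le 2^re^{-Nq/2}\le 2^r\Big(\frac{\epsilon}{8KB}\Big)^2 .$$

Now $2^r\le e^{r+1}\le B$, and there are at most $K\binom{d}{r+1}\le KB$ pairs $(k,\omega)$. A union bound finishes the proof. □

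### 3.4. Proof of Main Result

*Proof.* (**Theorem 1**) Lemmas 1 and 2 give $\hat{\mathcal{S}}\subseteq\mathcal{S}$ a.s. By Lemma 3, with probability at least $1-\epsilon$ every $S_k$ passes every window, so that $\mathcal{S}\subseteq\hat{\mathcal{S}}$. □

The same lemmas give a second form of uniqueness, which certifies the output of any algorithm. Say that a family of subspaces *fits* the data if each column agrees, on its revealed entries, with a vector in some member of the family.

**Corollary 1.** *Under the hypotheses of Theorem 1, with probability at least $1-\epsilon$, the only family of at most $|\mathcal{S}|$ subspaces of dimension $r$ that fits the data is $\mathcal{S}$.*

*Proof.* Almost surely, the $|\mathcal{S}|$ true hyperplanes of each window are distinct, by (a), and each projected column lies in only one of them, by (b). Assume this and the conclusions of Lemmas 1–3.

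Let $\mathcal{T}$ be a family as in the statement, and fix a window $\omega$. Suppose exactly $b$ true hyperplanes are missing from $\{T_\omega:T\in\mathcal{T}\}$. Then at most $b$ members of $\mathcal{T}$ have a projection that is not a true hyperplane. These members must fit all columns that cover $\omega$ and project into the missing hyperplanes. There are at least $(r+1)b$ such columns by Lemma 3, and each of these members fits at most $r$ of them by Lemma 1. Thus $(r+1)b\le rb$, and $b=0$.

So $|\mathcal{T}|=|\mathcal{S}|$, and every $T\in\mathcal{T}$ projects onto a true hyperplane in every window. Lemma 2 gives $\mathcal{T}=\mathcal{S}$. □

## 4. CONCLUSION

The sample size in [1] is large enough for every set of $r+1$ rows to be seen $r+1$ times in every subspace. Once this happens, identifiability is a matter of linear algebra: each window reveals its true hyperplanes, and generic hyperplanes can be assembled in only one way. The argument depends on seeing the same window repeatedly, so it does not reach the $O(rd)$ bound of [5].

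---

¹ The bound $\mu_1\ge1$ is stated in the proof of Lemma 3 of [1], for $d\times d$ blocks. One may instead compute $\mu_1$ from the $d\times n_k$ blocks into which the subspaces divide the $2d/\rho_*$ search columns of [1], with $\rho_*=\min_k\rho_k$. Then $\mu_1^2\ge d/\min_k n_k$, and our condition on $p$ still follows if $\min_k n_k\le300d$. The rarest subspace has $\mathsf{E}[2^{n_k}]\le e^{2d}$, so this fails with probability at most $e^{2d}2^{-300d}\le e^{-d/4}\le\epsilon/6$ under the hypotheses of [1]. The slack in Lemma 3 absorbs this loss.
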